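# Identifying Linear Tree Translation Rules in One Pass

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sakamoto, Arimura and Arikawa proved that $k$-variable linear tree translation systems can be identified with $O(m)$ equivalence queries and $O(kn^{2k})$ membership queries, where $m$ counts the target rules and $n$ the nodes of counterexamples. We give a simpler proof, in which a single bottom-up pass cuts each counterexample into rules of the target. It needs at most $m+1$ equivalence queries and $O(n^2)$ membership queries, whatever the number of variables.

## 1 Introduction

An XML document is an ordered tree, and converting it to another format means renaming, reordering and discarding some of its parts. Such a conversion can be described by rules that pair an input pattern with an output pattern. Examples are often easier to supply than rules, so one would like to infer the rules from them.

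Sakamoto, Arimura and Arikawa [7] studied this problem in Angluin's query model [2]. Their main result [7, Theorem 4.1] is that systems of linear rules with at most $k$ variables are exactly learnable, in polynomial time for fixed $k$, with $O(m)$ equivalence queries and $O(kn^{2k})$ membership queries. Their learner parses a counterexample against the hypothesis by dynamic programming and locates a smallest sub-counterexample. It then enumerates the $k$-variable generalizations of that pair, one of which is a missing rule.

We keep their outer loop and their count of missing rules, but replace all three steps by one operation. The learner cuts the counterexample in two, asks whether both parts are valid translations, and if so removes the lower part. When the cuts are tried from the bottom up, every removed part is an identity or a rule of the target. The hypothesis is therefore a growing subset of the target, and the theorem follows. There are no candidate rules to enumerate or count, so $k$ disappears from both the algorithm and the bounds.

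The operation has several precedents. Generalizing an example under the control of membership queries is familiar from the learning of tree patterns [1, 3]. Learners for tree automata reduce a counterexample from the bottom up by replacing subtrees, following Shapiro's contradiction backtracking; see the survey [4]. Galley, Hopkins, Knight and Marcu [5] cut a translation example into minimal rules, guided by a given word alignment. In our setting no alignment is given, and an example may have incompatible derivations. The point to prove is that greedy cutting still yields only target rules.

Krishna Rao [6] disputed a related claim of the same authors about term rewriting, by exhibiting a one-variable linear system with exponentially long rewrite derivations. We learn the translation relation defined in [7], which has no transitivity clause, and we use no bound on the length of derivations. We make no claim about many-step rewriting.

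In Section 2 we define translation systems and record two elementary properties. In Section 3 we describe the learner, prove the theorem, and compare its bounds with those of [7]. The proofs use no outside results.

## 2 Tree Translation Systems

Fix a finite ranked alphabet $\Sigma$ and an infinite set of variables. A *pattern* is a term built from these, viewed as an ordered tree. A *position* is the address of a node, and $p/u$ is the subtree of $p$ at position $u$. A *pair* $(p,q)$ consists of two patterns, its *left* and *right sides*. Its *size* is its total number of nodes. We write $var(\cdot)$ for the set of variables of a pattern or pair.

**Definition 2.1** A *linear rule* is a pair $(l,r)$ in which neither side repeats a variable and $var(r)\subseteq var(l)$. A *linear translation system* is a finite set of linear rules, taken up to renaming of variables. The class of these systems is $LTT$, and $LTT(k)$ consists of those with at most $k$ variables in each rule.

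A *substitution* $\sigma$ assigns a pair $\sigma(x)$ to each variable $x$. For a pair $C$, we form $C\sigma$ by simultaneously replacing each $x$ on the left of $C$ by the left side of $\sigma(x)$, and each $x$ on the right by the right side of $\sigma(x)$. We say that $\sigma$ *fixes* $x$ if $\sigma(x)=(x,x)$. The substitution $[z:=B]$ sends $z$ to $B$ and fixes all other variables. Composition is defined by $(\tau\sigma)(x)=\tau(x)\sigma$, so that $(C\tau)\sigma=C(\tau\sigma)$.

Each $f\in\Sigma$ of arity $a\ge0$ has a *congruence rule* $(f(x_1,\dots,x_a),f(x_1,\dots,x_a))$.

**Definition 2.2** The *translation relation* $M(H)$ of $H\in LTT$ is the set of pairs derivable as follows.

- $(x,x)\in M(H)$ for every variable $x$.
- If $C$ is a rule of $H$ or a congruence rule, and $\tau(y)\in M(H)$ for all $y\in var(C)$, then $C\tau\in M(H)$.

The relation $M(H)$ contains $H$, and the congruence rules derive every pair with equal sides. It is thus the relation of [7, Definition 2.6].

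**Lemma 2.1** *Let $D\in M(H)$.*

*(i) Every variable on the right of $D$ also occurs on its left.*

*(ii) If all values of $\sigma$ lie in $M(H)$, then $D\sigma\in M(H)$.*

**Proof:** We use induction on the derivation. Both claims are clear for $D=(x,x)$, so let $D=C\tau$. Claim (i) holds for $C$ and for each $\tau(y)$ with $y\in var(C)$, hence for $D$. For (ii), we have $D\sigma=C(\tau\sigma)$, and each such $\tau(y)\sigma$ is in $M(H)$ by induction. □

## 3 Identifying Translation Rules by Queries

### 3.1 The learning problem

Let $H_*\in LTT$ be an unknown target with $m$ rules. A pair is *positive* if it belongs to $M(H_*)$, and a substitution is *positive* if all its values are. By Lemma 2.1(ii), positive substitutions preserve positive pairs and are closed under composition.

**Definition 3.1** A *membership query* $MQ(C)$ reveals whether the pair $C$ is positive. An *equivalence query* $EQ(H)$ returns "yes" if $M(H)=M(H_*)$. Otherwise it returns a *counterexample*, an arbitrary pair lying in exactly one of the two relations. A learner *exactly identifies* $H_*$ if it halts with a system $H$ such that $M(H)=M(H_*)$.

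As in [7], the pairs in queries and counterexamples may contain variables, including repeated ones.

### 3.2 The learning algorithm

**Definition 3.2** A *cut* of $P=(p,q)$ is a pair $(u,v)$, where $u$ is a position of $p$, and $v$ is a position of $q$ or the symbol $\bot$. Let $z$ be a variable not in $P$.

- The *upper part* $A$ is obtained from $P$ by replacing the subtrees at $u$ and $v$ by $z$. If $v=\bot$, only the left side changes.
- The *lower part* $B$ is $(p/u,\,q/v)$. If $v=\bot$, it is $(p/u,\,p/u)$.

In both cases $P=A[z:=B]$. Cuts with $v=\bot$ account for subtrees that a rule discards.

List the positions of each side in postorder, put $\bot$ first, and order the cuts lexicographically. We call this the *bottom-up order*. Moving either position of a cut to a proper descendant, or replacing its right position by $\bot$, gives an earlier cut. The last cut consists of the two roots. Figure 1 shows the learner.

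```
H := ∅;
while EQ(H) returns a counterexample E do
    P := E;
    for each cut c of E, in bottom-up order, do          /* one pass */
        if c is still a cut of P then
            let z be a variable not in E and not used before;
            let A and B be the upper and lower parts of P at c;
            if MQ(A) and MQ(B) both return "yes" then    /* accept c */
                P := A;
                if the two sides of B differ then add B to H;
return H;
```

Figure 1: The one-pass learner

For example, let $H_*=\{(f(x,y),g(y)),\ (a,b)\}$ and $E=(f(e,a),g(b))$. Three cuts are accepted, and $P$ takes the successive values
$$(f(e,a),g(b)),\quad (f(z_1,a),g(b)),\quad (f(z_1,z_2),g(z_2)),\quad (z_3,z_3).$$
The removed parts are the identity $(e,e)$ and the two target rules.

### 3.3 Correctness and complexity

Consider a pass over a positive counterexample $E$, and call the new variables *markers*. An accepted cut replaces $A[z:=B]$ by $A$, with $A$ and $B$ positive. It only turns subtrees into marker leaves, and it creates no positions. Hence the following hold throughout the pass.

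**(a)** $P$ is positive, and every earlier value of $P$ equals $P\sigma$ for some positive $\sigma$.

**(b)** No marker occurs twice on the same side of $P$. Each position of an accepted cut carries a marker, possibly a later one, for as long as that position remains in $P$.

**Lemma 3.1** *Every pair added to $H$ during the pass is a rule of $H_*$, up to renaming.*

**Proof:** Let $B$ be added at the cut $c$ of $P=A[z:=B]$. The sides of $B$ differ, so $c$ has a position on each side. The last step of a shortest derivation of $B$ from $H_*$ gives $B=C\tau$, where $C$ is a target rule or a congruence rule. Here $C$ is not of the form $(y,y)$, since otherwise $B=\tau(y)$ would have a shorter derivation. Rename the variables of $C$ away from those of $A$, and let $\tau$ fix all variables outside $C$. Then $\tau$ is positive, the pair
$$D=A[z:=C]$$
is positive, and $P=D\tau$.

Let $y\in var(C)$. By linearity, $y$ occurs exactly once on the left of $D$ and at most once on the right. Its positions form a cut $d$ of $P$, with second entry $\bot$ if $y$ is absent on the right. We claim that $d$ has been accepted.

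The rule $C$ sits at $c$ and $C\ne(y,y)$, so $d$ precedes $c$ and has already been tested. By (a), the pair on which it was tested has the form $D\rho$ with $\rho$ positive. The lower part in that test was $\rho(y)$, or a pair with equal sides. The upper part was $D\rho'$, where $\rho'$ sends $y$ to $(z',z')$ for the marker $z'$ of that test and otherwise agrees with $\rho$. Both parts were positive, which proves the claim.

By (b), the left side of $\tau(y)$ is therefore a marker, and distinct variables $y$ have distinct markers. If $y$ occurs on the right of $C$, the right side of $\tau(y)$ is also a marker, and by Lemma 2.1(i) it is the same one. Thus $B$ is a renaming of $C$. Since its sides differ, $C$ is not a congruence rule, so $C\in H_*$. □

**Lemma 3.2** *At the end of the pass, $E\in M(H)$.*

**Proof:** The last cut has upper part $(z,z)$ and lower part $P$, so it is accepted by (a). Undoing the accepted cuts rebuilds $E$ from $(z,z)$ by substituting their lower parts one at a time. Each lower part is in $H$ or has equal sides, so it lies in $M(H)$. Now apply Lemma 2.1(ii). □

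**Theorem 3.1** *The algorithm of Figure 1 exactly identifies every $H_*\in LTT$ with $m$ rules. It makes at most $m+1$ equivalence queries, and at most $(s+1)^2/2$ membership queries for a counterexample of size $s$. Thus it makes $O(n^2)$ membership queries in all, where $n$ is the total size of the counterexamples.*

*At every stage its running time is polynomial in $m$ and the size of the largest counterexample so far. Every hypothesis is a subset of $H_*$, and so belongs to $LTT(k)$ whenever $H_*$ does.*

**Proof:** Initially $H\subseteq H_*$. While this inclusion holds, we have $M(H)\subseteq M(H_*)$, so any counterexample $E$ is positive and lies outside $M(H)$. The pass over $E$ preserves the inclusion by Lemma 3.1 and enlarges $H$ by Lemma 3.2. After at most $m$ passes, the equivalence query must therefore return "yes".

If the sides of $E$ have $s_1$ and $s_2$ nodes, with $s_1+s_2=s$, then $E$ has $s_1(s_2+1)\le(s+1)^2/4$ cuts. Each cut costs at most two membership queries, on pairs of size at most $2s$, and at most one insertion into $H$. Duplicate rules are detected by numbering variables in order of first occurrence. The query and time bounds follow. □

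### 3.4 Comparison of the bounds

For every $k\ge1$ we have $n^2\le kn^{2k}$, so Theorem 3.1 gives the learnability result of [7] with its stated bounds. The membership count in [7, Lemmas 4.1 and 4.2] is made for one counterexample at a time, and our bound applies in that form too. For $k=0$, both learners make $O(s^2)$ membership queries per counterexample.

If $n$ instead denotes the largest counterexample size, summing over the rounds multiplies both our bound and that of [7] by $m$. The following remark, which is not needed for Theorem 3.1, shows that a total bound polynomial in this $n$ alone is impossible with $O(m)$ equivalence queries.

**Remark 3.1** Take unary symbols $f,g,h$, constants $a,b$, and a power of two $t$. Consider targets with one rule $(f^{i_w}wa,\ f^{i_w}wb)$ for each word $w\in\{g,h\}^t$, where $1\le i_w\le t$. Then $m=2^t$. Whether a given pair is positive depends on at most one $i_w$, and does so monotonically. In particular, $(f^iwa,f^iwb)$ is positive exactly when $i\ge i_w$.

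An adversary keeps an interval of possible values for each $i_w$ and halves at most one interval per query. For a membership query, it keeps a half on which the answer is constant. For an equivalence query, it picks an interval with more than one element and returns $(f^iwa,f^iwb)$, where $i$ is the top of the lower half. It then keeps the half on which the hypothesis is wrong. This forces $m\log_2t$ queries with counterexamples of size at most $4t+2$, which exceeds $O(m)+\mathrm{poly}(t)$ for large $t$.

## 4 Conclusion

One bottom-up pass splits any positive example into identities and target rules. This proves the learnability of $LTT(k)$ and extends it to the whole class $LTT$. The answers to queries depend only on $M(H_*)$, so Theorem 3.1 also shows that the output is contained in every linear system equivalent to the target. The learner therefore finds the unique smallest such system. Linearity is what makes the occurrences of a rule variable form a single cut, and the argument does not cover rules that copy subtrees.

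## References

[1] T. R. Amoth, P. Cull, and P. Tadepalli, "Exact learning of tree patterns from queries and counterexamples," Proc. COLT'98, 1998.

[2] D. Angluin, "Queries and concept learning," Machine Learning, vol.2, pp.319–342, 1988.

[3] H. Arimura, H. Ishizaka, and T. Shinohara, "Learning unions of tree patterns using queries," Theoretical Computer Science, vol.185, pp.47–62, 1997.

[4] F. Drewes, "MAT learners for recognizable tree languages and tree series," Acta Cybernetica, vol.19, pp.249–274, 2009.

[5] M. Galley, M. Hopkins, K. Knight, and D. Marcu, "What's in a translation rule?" Proc. HLT-NAACL, 2004.

[6] M. R. K. Krishna Rao, "On 'Learning term rewriting systems from entailment'," ACS/IEEE Int. Conf. on Computer Systems and Applications, Book of Abstracts, 2003.

[7] H. Sakamoto, H. Arimura, and S. Arikawa, "Identification of tree translation rules from examples," DOI Technical Report 173, Department of Informatics, Kyushu University, 2000.
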